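# Verification of local dependence and sharp bounds for the persistence of Markov extremes

Claude

*Autonomous unpublished manuscript*

**Summary** The condition $D^{(d)}(u_n)$ restricts gaps between exceedances at infinitely many lags, but any check of it inspects finitely many. We determine what the first lags imply about the rest when extremes evolve as a first-order Markov chain. The smallest valid $d$ is $1$, $2$ or $3$, or it does not exist, and lags up to four decide which. If the chain does not switch tails, the extremal index $\theta$ ranges exactly over $[2a^2/(1+a),\,a]$, where $a$ is the target of the runs estimator with $d=2$. If the lag-two gap probability is also at most $\varepsilon$, the largest possible bias $a-\theta$ is asymptotic to $\varepsilon\log(1/\varepsilon)/|\log(1-a)|$. The logarithmic factor disappears for reversible chains. We also show that the size of a cluster has the same law as the remaining length of an unbroken spell. This yields an asymptotically normal estimator of $\theta$ that involves no $d$.

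**Keywords:** *Extremal index, local dependence condition, tail chain, runs estimator, heatwaves.*

## 1. INTRODUCTION

A period of extreme heat may pause for a few days and then resume. Whether the days after the pause belong to the same cluster matters for the extremal index $\theta$. The condition $D^{(d)}(u_n)$ of Chernick et al. (1991) says that, at high thresholds, a pause of $d-1$ days ends a cluster.

Cai et al. (2026) turn this condition into a statistical procedure. They estimate the limiting probability $\delta(s)$ that the next exceedance arrives exactly $s$ steps after the present one. They accept $D^{(d)}(u_n)$ if the estimates for $d\le s\le d_U$ are all below $1/\sqrt{k}$, where $k$ is the number of exceedances and $d_U$ is chosen by the user. In their examples, the smallest valid value $d_L$ is $1$, $2$ or $3$, or it does not exist. Their theory does not cover the last case.

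We ask what such a check certifies. For general stationary sequences it certifies nothing. The process $X_t=\max(\varrho X_{t-j},\epsilon_t)$ with unit Fréchet innovations has $\delta(s)=0$ for all $s<j$, while $\theta=1-\varrho$ is arbitrary. The answer is very different for first-order Markov chains, a standard model for threshold exceedances and heatwaves (Smith et al., 1997; Winter and Tawn, 2016).

We obtain four results for this class. First, the list $1,2,3$ is exhaustive, and $d_U=4$ suffices to detect that no $d_L$ exists. The other three results concern chains that do not switch tails. We find the exact range of $\theta$ given $\delta(1)$. We then show that $\delta(2)$ dominates every later $\delta(s)$, and determine the largest bias compatible with a small $\delta(2)$, including its leading constant. At the tolerance $1/\sqrt k$, this bias is of order $\log k/\sqrt k$. Finally, we recover $\theta$ from unbroken spells alone, even when clusters contain pauses of unbounded length.

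The closest earlier work falls into two groups. Graphical checks and tests of $D^{(d)}(u_n)$ are given by Süveges (2007), Ferreira and Ferreira (2018) and Holešovský and Fusek (2025). Ferreira and Ferreira (2018, Proposition 3.1) also characterize the condition for moving maxima, through inequalities that involve all lags. We know of no earlier criterion for Markov chains that uses finitely many lags, and of no sharp bound on the cost of wrongly accepting the condition.

The second group describes Markov extremes through a random walk, the tail chain (Rootzén, 1988; Smith, 1992; Perfekt, 1994; Resnick and Zeber, 2013). Bortot and Coles (2003) and Segers (2007) allow switching between tails. Hooghiemstra and Meester (1997) use random walk methods to compute both $\theta$ and the cluster size law for a given step distribution. Our bounds hold over all step distributions. Their proofs start from an exponential series for $\theta$, which follows from Spitzer (1956) and is of a kind familiar in sequential analysis (Siegmund, 1985). We do not claim that formula as new. Our identity between spells and clusters is derived from the Pollaczek–Wendel identity (Wendel, 1960; Pitman and Tang, 2021). We have not seen this consequence stated.

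Section 2 contains the results, Section 3 discusses examples and temperature data, and Section 4 concludes. All proofs are in Appendix A.

## 2. THE MARKOV FRAMEWORK

Let $\{X_t\}$ be strictly stationary with continuous marginal distribution function $F$. Write $U_t=F(X_t)$ and $U^{\max}_{i,j}=\max_{i\le t\le j}U_t$, with empty maxima equal to $-\infty$. Following Cai et al. (2026), set

$$\Delta(d)=\lim_{y\downarrow0}\mathbb P\big(U^{\max}_{1,d-1}\le 1-y\mid U_0>1-y\big),\qquad \delta(d)=\Delta(d)-\Delta(d+1).$$

Let $u_n=1-u/n$ with $u>0$. The extremal index is defined by $\mathbb P(U^{\max}_{1,n}\le u_n)\to e^{-\theta u}$.

Let $\alpha_{n,l}$ be the largest absolute covariance between the indicators of $\{\max_{t\in I}U_t\le u_n\}$ and $\{\max_{t\in J}U_t\le u_n\}$, over $I,J\subset\{1,\dots,n\}$ with $\min J-\max I\ge l$. Call $r_n=o(n)$ *admissible* if $l_n/r_n\to0$ and $n\alpha_{n,l_n}/r_n\to0$ for some $l_n\to\infty$. Such a sequence exists exactly when Leadbetter's condition $D(u_n)$ holds.

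**Condition $D^{(d)}(u_n)$** For some admissible $r_n$,

$$n\,\mathbb P\big(U_0>u_n\ge U^{\max}_{1,d-1},\ U^{\max}_{d,r_n}>u_n\big)\to0 .$$

**Assumption 2.1.**

*A1 After a continuous increasing transformation of the margin, for every $m$ and as $x\to\infty$,*

$$\big((X_0,\dots,X_m)/x\ \big|\ X_0>x\big)\xrightarrow{d}(M_0,\dots,M_m)/V .$$

*Here $M_0=1$, $M_t=M_{t-1}A_t$ if $M_{t-1}\ge0$, and $M_t=M_{t-1}B_t$ otherwise. The $A_t$ and $B_t$ are copies of real random variables $A$ and $B$, $V$ is uniform on $(0,1)$, and all are independent.*

*A2 For every $u>0$, there is an admissible $r_n$ with*

$$\lim_{m\to\infty}\limsup_{n\to\infty}\mathbb P\big(U^{\max}_{m,r_n}>u_n\mid U_0>u_n\big)=0 .$$

Assumption A1 is the usual tail chain limit. Segers (2007, Theorem 2.3) derives it for asymptotically linear recursions with regularly varying margins. We need only this limit, so $\{X_t\}$ itself need not be Markov. Assumption A2 is the standard anti-clustering condition.

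We call the process *one-sided* if $A\ge0$ almost surely. This excludes jumps from the upper tail to the lower tail, as is natural for daily temperatures.

**Lemma 2.1.** *Under Assumption 2.1, $\theta$ exists and*

$$\delta(d)=\mathbb P\Big(\max_{1\le t<d}M_t\le V<M_d\Big),\qquad \Delta(d)-\theta=\sum_{s\ge d}\delta(s). \tag{2.1}$$

*Condition $D^{(d)}(u_n)$ holds if and only if the last sum is zero. In the one-sided case, $\mathbb EA\le1$ and $\delta(1)=\mathbb E\min(1,A)<1$. Conversely, every law on $[0,\infty)$ with these two properties is the law of $A$ for some stationary Markov chain satisfying Assumption 2.1.*

Let $d_L$ be the smallest $d$ for which $D^{(d)}(u_n)$ holds. For the statistical statements, let $X_{n-k,n}$ be the $(k+1)$th largest of $X_1,\dots,X_n$, and put

$$\hat\Delta_n(d)=\frac1k\sum_{t=1}^{n-d+1}\mathbb 1\Big\{\max_{t<s<t+d}X_s\le X_{n-k,n}<X_t\Big\},\qquad \hat\delta_n(d)=\hat\Delta_n(d)-\hat\Delta_n(d+1).$$

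Let $R_t(y)=\min\{j\ge0:U_{t+j}\le1-y\}$ be the length of the unbroken spell of exceedances that starts at time $t$.

**Assumption 2.2.** *For some $C<\infty$ and $\lambda,\eta\in(0,1)$, the following hold.*

*B1 The $\beta$-mixing coefficients satisfy $\beta(t)\le C\lambda^t$, and $n^\eta\le k\le n^{1-\eta}$.*

*B2 $\mathbb P(U_t>1-y\mid U_0>1-y)\le C(\lambda^t+y^\eta)$ for all $t\ge0$ and $y\in(0,1)$.*

*B3 $\sqrt k\,\sup_{0<y\le2k/n}|y^{-1}\mathbb ER_0(y)-1/\theta|\to0$.*

For a Markov chain, B2 follows from Markov's inequality if $Z_t=(1-U_t)^{-\eta}$ satisfies the drift condition $\mathbb E(Z_1\mid Z_0)\le\lambda Z_0+C$. Assumption B3 is a bias condition, whose centering is explained by Theorem 2.4. Only Corollary 2.1 and Theorem 2.5 use Assumption 2.2.

### 2.1. The possible values of $d_L$

**Theorem 2.1.** *Under Assumption 2.1, either $d_L\in\{1,2,3\}$ or $D^{(d)}(u_n)$ fails for every $d$. Moreover,*

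$$D^{(2)}(u_n)\iff\delta(2)=0,\qquad\qquad D^{(3)}(u_n)\iff\delta(3)=\delta(4)=0 .$$

*In the one-sided case, $d_L$ exists if and only if $\mathbb P(0<A<1)\,\mathbb P(A>1)=0$, and then $d_L\le2$.*

Lag four cannot be dropped. If $A$ takes two values $x$ and $1/x$, then $\delta(3)=0$ although $d_L$ does not exist.

The theorem extends the check of Cai et al. (2026) to the case they leave open. One tries $d=1,2,3$ and, if all three are rejected, concludes that no $d$ is valid.

**Corollary 2.1.** *Suppose that Assumption 2.1 and B1 hold, that $d_U\ge4$, and that $d_L$ does not exist. Then $\mathbb P\big(\max_{d\le s\le d_U}\hat\delta_n(s)<1/\sqrt k\big)\to0$ for $d=1,2,3$.*

### 2.2. The exact range of $\theta$

The estimator $\hat\Delta_n(2)$ targets $\Delta(2)$ whether or not $D^{(2)}(u_n)$ holds. From now on, write

$$a=\Delta(2),\qquad \chi=\delta(1)=1-a,\qquad \rho=\sqrt{1-a^2}.$$

**Theorem 2.2.** *For a one-sided process satisfying Assumption 2.1,*

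$$\frac{2a^2}{1+a}\le\theta\le a. \tag{2.2}$$

*For each $a\in(0,1]$, every value in this interval is attained by a stationary Markov chain.*

Since $L=1/a$ is the mean length of an unbroken spell, (2.2) says that the mean cluster size lies between $L$ and $L(L+1)/2$.

The extremal laws have two atoms. For $0<p<q\le1$, let $A_{p,q}$ equal $q/p$ with probability $p$ and $(1-q)/(1-p)$ otherwise. It has mean one and $a=q-p$. The lower bound is attained when $p+q=1$.

We shall see that $-\log\theta=\sum_t\chi_t/t$, where $\chi_t$ is the tail dependence coefficient at lag $t$. The extremal law does not maximize the individual terms. For $a=1/2$ it has $\chi_3=20/64$, whereas $A_{1/8,5/8}$ has $\chi_3=23/64$. The proof therefore treats the whole series at once.

### 2.3. What a small value of $\delta(2)$ certifies

Let $\mathcal B(\chi,\varepsilon)$ be the supremum of the bias $\Delta(2)-\theta$ over all one-sided processes satisfying Assumption 2.1 with $\delta(1)=\chi$ and $\delta(2)\le\varepsilon$.

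**Theorem 2.3.** *Consider one-sided processes satisfying Assumption 2.1.*

*(a) We have $\delta(2)\le\chi(1-\chi)/2$, and $\delta(d)\le\min\{\delta(2),\rho^d/d\}$ for every $d\ge2$.*

*(b) For each $\chi\in(0,1)$,*

$$\mathcal B(\chi,\varepsilon)\sim\frac{\varepsilon\log(1/\varepsilon)}{\log(1/\chi)},\qquad\varepsilon\downarrow0. \tag{2.3}$$

*(c) If $(X_0,X_1)\overset d=(X_1,X_0)$, then $\delta(d)\le\rho^{d-2}\delta(2)$ for $d\ge2$, so that $\Delta(2)-\theta\le\delta(2)/(1-\rho)$. In this case $\delta(2)=\int_1^\infty\mathbb P(A>w)^2\,dw$, and $d_L$ exists if and only if $A\in\{0,1\}$ almost surely.*

Consider the population version of the check, $\max_{2\le s\le d_U}\delta(s)<1/\sqrt k$. By part (a), the maximum equals $\delta(2)$, so the choice of $d_U$ is immaterial. Since $\delta(2)\le1/8$, every one-sided chain passes when $k<64$. Summing the bound in part (a) over $d$ bounds the bias explicitly in terms of the law of three consecutive observations.

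By part (b), the worst bias among the chains that pass is asymptotic to

$$\frac{\log k}{2\sqrt k\,\log(1/\chi)} .$$

This is of larger order than the standard error $k^{-1/2}$, even if $d_U=\infty$. A tolerance $\varepsilon_k\to0$ makes the bias uniformly $o(k^{-1/2})$ if and only if $\varepsilon_k=o\big(1/(\sqrt k\log k)\big)$.

### 2.4. Estimation of $\theta$ without $d$

Let $h_m=\lim_{y\downarrow0}\mathbb P(R_0(y)>m\mid U_0>1-y)$ be the probability that an exceedance is followed by $m$ more without a pause. Let $N_n=\sum_{t=1}^{r_n}\mathbb 1\{U_t>u_n\}$, with $r_n$ as in A2.

**Theorem 2.4.** *For a one-sided process satisfying Assumption 2.1,*

$$\lim_{n\to\infty}\mathbb P(N_n>m\mid N_n>0)=h_m\quad(m\ge0),\qquad\qquad \frac1\theta=\sum_{m\ge0}h_m. \tag{2.4}$$

*Moreover, $h_0=1$ and $h_m=\sum_{d=1}^m\delta(d)h_{m-d}$ for $m\ge1$.*

Thus the number of exceedances in a whole cluster, however often it is interrupted, is distributed as the remaining length of one unbroken spell. In particular, $\Delta(2)=1-h_1$ is always the proportion of clusters of size one.

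Let $L_1,L_2,\dots$ be the lengths of the maximal unbroken spells above $X_{n-k,n}$ in the sample. Replacing each $h_m$ in (2.4) by its empirical frequency gives

$$\tilde\theta_n=\frac{2k}{\sum_jL_j(L_j+1)} .$$

To state its limit, put $R_t=\min\{j\ge0:M_{t+j}\le V\}$ and $Y_t=R_t-\theta^{-1}\mathbb 1\{M_t>V\}$.

**Theorem 2.5.** *For a one-sided process satisfying Assumptions 2.1 and 2.2,*

$$\sqrt k\,(\tilde\theta_n-\theta)\xrightarrow{d}\mathcal N(0,\theta^4\tau^2),\qquad \tau^2=\mathbb EY_0^2+2\sum_{t\ge1}\mathbb E(Y_0Y_t).$$

*If $D^{(2)}(u_n)$ holds, then $\theta^4\tau^2=\theta(1-\theta)(2-\theta)$.*

Like the intervals estimator of Ferro and Segers (2003), $\tilde\theta_n$ needs no declustering parameter. We make no claim of efficiency. Under $D^{(2)}(u_n)$, spell lengths are geometric, and the variance in Cai et al. (2026, Theorem 2.1) reduces to $\theta(1-\theta)$. In that case, protection against the failure of every $D^{(d)}(u_n)$ costs a factor $2-\theta$ in variance.

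## 3. EXAMPLES AND IMPLICATIONS FOR TEMPERATURE DATA

Table 1 applies Theorem 2.1 to the Markov models simulated by Cai et al. (2026). It also includes the chain with a logistic copula of parameter $1/2$, studied by Smith (1992). The conclusion that $d_L$ does not exist uses only A1.

**Table 1:** Tail chain multipliers and the resulting $d_L$.

| Model | Multipliers | $d_L$ |
|---|---|---|
| Gaussian AR(1) | $A=0$ | 1 |
| Max AR or Cauchy AR(1), $\varrho>0$ | $A=\varrho$ | 2 |
| Cauchy AR(1), $\varrho<0$ | $A=B=\varrho$ | 3 |
| ARCH(1) | $A$ and $B$ symmetric and nonzero | none |
| Logistic chain | $\mathbb P(A>w)=1-w/\sqrt{1+w^2}$, $w\ge0$ | none |

The third row has $a=1$ and $\theta=1-\varrho^2$, so one-sidedness is needed in Theorem 2.2.

For the logistic chain, Theorem 2.3 gives

$$a=\sqrt2-1\approx0.414,\qquad \max_{s\ge2}\delta(s)=\delta(2)=2\sqrt2-2-\pi/4\approx0.043 .$$

This chain passes the population check of $D^{(2)}(u_n)$ for all $k\le540$. Yet it satisfies no $D^{(d)}(u_n)$, and its extremal index is about $0.33$ (Smith, 1992).

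The temperature study of Cai et al. (2026) uses $k\le258$, so it cannot be expected to reject a chain of this kind. At the 5% threshold, their estimates of $\Delta(2)$ range from $0.36$ to $0.65$. Under a one-sided Markov model, and ignoring sampling error, (2.2) turns these two values into the ranges $[0.19,0.36]$ and $[0.51,0.65]$ for $\theta$. Their finding of persistence is therefore conservative.

Their two-day heatwave probabilities use only $1-\Delta(2)=h_1$, so they remain valid without $D^{(2)}(u_n)$. Theorem 2.4 extends them to longer heatwaves. For three days, the factor $h_1$ is replaced by $h_2=\delta(1)^2+\delta(2)$.

## 4. CONCLUSION

For first-order Markov extremes, the hierarchy of conditions $D^{(d)}(u_n)$ stops at $d=3$, and four lags determine where a chain lies in it. Without tail switching, the first lag gives an exact range for $\theta$, and the second controls the bias of the runs estimator up to a logarithm that cannot be removed. When no $d$ is valid, unbroken spells still determine $\theta$ and the cluster size law. We have not determined the exact range of $\theta$ given $\Delta(d)$ for $d\ge3$.

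## APPENDIX A: MAIN PROOFS

We use two classical facts about a real random walk $S$ with i.i.d. steps and $S_0=0$. Write $\bar S_j=\max_{0\le t\le j}S_t$.

*Spitzer's identity* (Spitzer, 1956). For $|z|<1$ and real $\omega$,

$$\sum_{j\ge0}z^j\,\mathbb Ee^{i\omega\bar S_j}=\exp\Big(\sum_{t\ge1}\frac{z^t}{t}\,\mathbb Ee^{i\omega S_t^+}\Big).$$

Comparing coefficients expresses the law of $\bar S_j$ as a finite mixture of convolutions of the laws of the $S_t^+$. Hence $i\omega$ may be replaced by any real number for which the expectations are finite, as an identity of formal power series.

*The Pollaczek–Wendel identity* (Wendel, 1960; Pitman and Tang, 2021, Lemma 3.1). For $0\le m\le j$, the $(m+1)$th largest of $S_0,\dots,S_j$ is distributed as $\bar S_{j-m}+\min_{0\le t\le m}S'_t$, where $S'$ is an independent copy of $S$.

The following auxiliary result concerns only the tail chain. Let $A\ge0$, $\mu=\mathbb EA\le1$ and $M_t=A_1\cdots A_t$. Put $N(j)=\#\{1\le t\le j:M_t>V\}$, so that $\Delta(j+1)=\mathbb P(N(j)=0)$ and $h_m=\mathbb E\min_{0\le t\le m}M_t$. Further, let

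$$\chi_t=\mathbb E\min(1,M_t),\qquad g_j=\mathbb E\max_{0\le t\le j}M_t,\qquad g_{-1}=0.$$

**Proposition A.1.** *For $0\le m\le j$ and $|z|<1$,*

$$\Delta(j+1)=g_j-\mu g_{j-1},\qquad \mathbb P(N(j)=m)=h_m\,\Delta(j-m+1), \tag{A.1}$$

$$1-\sum_{d\ge1}\delta(d)z^d=\Big(\sum_{m\ge0}h_mz^m\Big)^{-1}=\exp\Big(-\sum_{t\ge1}\frac{\chi_t}{t}z^t\Big). \tag{A.2}$$

*Moreover, for $d\ge1$ and $s\in(0,1)$,*

$$2\delta(2)=\chi_2-\chi^2,\qquad d\,\delta(d)\le\chi_d\le(\mathbb EA^s)^d,\qquad \mathbb E\sqrt A\le\rho. \tag{A.3}$$

**Proof.** We apply the two identities to $S_t=\log M_t$. If $A$ has an atom at zero, we apply them to $\max(A,\epsilon)$ and let $\epsilon\downarrow0$, using dominated convergence in each coefficient.

Let $O_m$ be the $(m+1)$th largest of $M_0,\dots,M_j$, and let $O'_m$ be that of $M_1,\dots,M_j$, with $O_j'=0$. For $v>0$, we have $O'_m\le v<O_m$ if and only if $v<1$ and exactly $m$ of $M_1,\dots,M_j$ exceed $v$. Integrating over $v$ gives $\mathbb P(N(j)=m)=\mathbb EO_m-\mathbb EO'_m$.

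The Pollaczek–Wendel identity gives $\mathbb EO_m=h_mg_{j-m}$. After factoring out $A_1$, it also gives $\mathbb EO'_m=\mu h_mg_{j-m-1}$. The case $m=0$ is the first part of (A.1), and the second part follows.

Let $\Gamma(z)=\sum_t\chi_tz^t/t$. Spitzer's identity for $-S$ gives $\sum_mh_mz^m=e^{\Gamma(z)}$. Since $\mathbb E\max(1,M_t)=1+\mu^t-\chi_t$, the identity for $S$ gives

$$\sum_jg_jz^j=\frac{e^{-\Gamma(z)}}{(1-z)(1-\mu z)} .$$

By (A.1), $\sum_j\Delta(j+1)z^j=e^{-\Gamma(z)}/(1-z)$. Multiplying by $1-z$ proves (A.2).

With $G(z)=\sum_d\delta(d)z^d$, (A.2) says that $\Gamma=\sum_{j\ge1}G^j/j$. Comparing coefficients yields $2\delta(2)=\chi_2-\chi^2$ and $\delta(d)\le\chi_d/d$. The next bound follows from $\min(1,x)\le x^s$. The last is the usual inequality between Hellinger affinity and total variation. By Cauchy–Schwarz,

$$(\mathbb E\sqrt A)^2\le\mathbb E\min(1,A)\,\mathbb E\max(1,A)\le\chi(2-\chi)=\rho^2 .\qquad\square$$

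**Proof of Lemma 2.1.** Since $V$ is continuous and independent of $\{M_t\}$, A1 gives convergence of the conditional probability of every finite pattern of exceedances. This proves the formula for $\delta(d)$.

By A2, $\theta_n:=\mathbb P(U^{\max}_{1,r_n}\le u_n\mid U_0>u_n)$ converges to $\lim_d\Delta(d)$. O'Brien (1987, Theorem 2.1) states that $\mathbb P(U^{\max}_{1,n}\le u_n)-u_n^{n\theta_n}\to0$ for admissible $r_n$. Hence $\theta=\lim_d\Delta(d)$, which proves (2.1).

For the sequence in A2, the expression in Condition $D^{(d)}(u_n)$ tends to $u(\Delta(d)-\theta)$. For any other $r_n\to\infty$, its lower limit is at least as large. This proves the stated equivalence.

Now let $A\ge0$. By A1, $\mathbb P(X_0>x/w)/\mathbb P(X_0>x)\to w$ for every $w>0$, and

$$\frac{\mathbb P(X_0>x/w,\ X_1>x)}{\mathbb P(X_0>x)}\to\mathbb E\min(w,A). \tag{A.4}$$

The left side is at most one by stationarity, so $\mathbb EA\le1$. If $\mathbb E\min(1,A)=1$, then $M_t\ge1$ for all $t$, which contradicts A2.

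For the converse, let $\xi_t$ be i.i.d., independent of $\{A_t\}$, with density $x^{-2}(1-\mathbb E[A\mathbb 1\{A<x\}])/a$ on $(1,\infty)$. Set $X_t=A_tX_{t-1}$ if this product exceeds one. Otherwise *restart* the chain at $X_t=\xi_t$. If $\mathbb P(X_{t-1}>x)=1/x$ for $x\ge1$, then

$$\mathbb P(A_tX_{t-1}>x)=\mathbb E\min(1,A/x)=\int_x^\infty y^{-2}\,\mathbb E[A\mathbb 1\{A<y\}]\,dy .$$

It follows that the density of $\xi_t$ integrates to one, that a restart has probability $a$, and that the standard Pareto law is stationary. Assumption A1 follows by induction on $t$.

By (A.3), $\sum_t\mathbb E\sqrt{M_t}<\infty$, so $M_t\to0$ almost surely. Restarts therefore occur from every state. They are regeneration times with mean cycle length $1/a$. A cycle of length one has positive probability, because $\mathbb P(A<1)>0$ and the density of $\xi_t$ is positive near one. The chain is thus aperiodic and positive Harris recurrent, and hence $\beta$-mixing (Bradley, 2005, Section 3). In particular, an admissible $r_n$ exists.

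A cycle contains on average $u/(an)$ exceedances of $u_n$, and at most $r_n$ cycles start by time $r_n$. The probability in A2 is therefore at most $\mathbb P(\sup_{t\ge m}M_t>V)+r_nu/(an)$, which proves A2. $\square$

**Proof of Theorem 2.1.** Let $T=\inf\{t\ge1:M_t>0\}$. For $t\ge2$,

$$\mathbb P(T=t)=\mathbb P(A<0)\,\mathbb P(B>0)^{t-2}\,\mathbb P(B<0). \tag{A.5}$$

Between successive visits of $\{M_t\}$ to $(0,\infty)$, the elapsed time and the multiplier form independent copies of $(T,M_T)$, until an infinite time occurs. Let $\mathcal S\subset\mathbb N\times(0,\infty)$ be the support of this possibly defective law. If $(t_1,x_1),\dots,(t_j,x_j)\in\mathcal S$, then

$$x_1\cdots x_i<\min(1,x_1\cdots x_j)\ \text{ for all }1\le i<j\quad\Longrightarrow\quad\delta(t_1+\dots+t_j)>0. \tag{A.6}$$

Indeed, the strict inequalities persist in a neighborhood of $(x_1,\dots,x_j)$, and they leave an interval of values of $V$ for which the event in (2.1) occurs. There are three cases.

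*Case 1: $\mathbb P(3\le T<\infty)>0$.* By (A.5), $\mathbb P(T=t)>0$ for all $t\ge2$. Taking $j=1$ in (A.6) gives $\delta(t)>0$ for all $t\ge2$.

*Case 2: $T\in\{1,2,\infty\}$, and $\mathcal S$ contains $(t,x)$ and $(t',x')$ with $x<1<x'$.* Take $i$ copies of $x$, followed by the fewest copies of $x'$ that bring the product to at least one. This sequence satisfies (A.6) for every $i$, so $\delta(d)>0$ for infinitely many $d$.

The sequence $(x,x')$ gives $\delta(t+t')>0$. If $\max(t,t')=2$, then $t+t'\in\{3,4\}$, and a single step of duration two gives $\delta(2)>0$. If $t=t'=1$, we already have $\delta(2)>0$, and we apply (A.6) to

$$(x,x,x')\ \text{ if }xx'>1,\qquad (x,x',x')\ \text{ if }xx'<1,\qquad (x,x,x',x')\ \text{ if }xx'=1 .$$

In each subcase, $\delta(3)+\delta(4)>0$.

*Case 3: neither of the above.* Then $T\in\{1,2,\infty\}$, and the successive positive values of $\{M_t\}$ are monotone. If they are nondecreasing, then $M_T\ge1>V$ whenever $T<\infty$. If they are nonincreasing, a later one can exceed $V$ only if $M_T$ does. The first exceedance after time zero, if there is one, therefore occurs at time $T$. Hence $\delta(d)=0$ for $d\ge3$.

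In Cases 1 and 2, we have $\delta(2)>0$ and $\delta(3)+\delta(4)>0$, and infinitely many $\delta(d)$ are positive. In Case 3, $D^{(3)}(u_n)$ holds. Lemma 2.1 now gives the general statements.

If $A\ge0$, then $T\in\{1,\infty\}$. Case 3 is then equivalent to $\mathbb P(0<A<1)\mathbb P(A>1)=0$, and its argument also gives $\delta(2)=0$. $\square$

**Proof of Theorem 2.2.** The upper bound is contained in (2.1). Letting $z\uparrow1$ in (A.2) gives

$$\theta=\exp\Big(-\sum_{t\ge1}\chi_t/t\Big). \tag{A.7}$$

*Step 1: reduction to two atoms.* This is the standard coarsening of a likelihood ratio to a binary one. Put $p=\mathbb P(A>1)$ and $q=1-\mathbb E[A\mathbb 1\{A\le1\}]$, so that $q-p=a$. If $p=0$ or $q=1$, then $\theta=a$ by Theorem 2.1. Assume therefore that $0<p<q<1$. Then

$$\mathbb E(A\mid A\le1)=\frac{1-q}{1-p},\qquad \mathbb E(A\mid A>1)\le\frac qp .$$

The function $\min(1,x_1\cdots x_t)$ is concave and nondecreasing in each coordinate. By Jensen's inequality, applied one coordinate at a time, replacing $A$ by $A_{p,q}$ does not decrease any $\chi_t$. By (A.7), it suffices to treat $A=A_{p,q}$. For this law,

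$$\chi_t=\sum_{j=0}^t\binom tj\min\big\{p^j(1-p)^{t-j},\,q^j(1-q)^{t-j}\big\}. \tag{A.8}$$

This is invariant under $(p,q)\mapsto(1-q,1-p)$, so we may assume that $p+q\ge1$.

*Step 2: a change of measure.* Put $s_+=\log(q/p)$ and $s_-=\log\{(1-p)/(1-q)\}$. Let $\mathbb Q$ have density $M_t$ with respect to $\mathbb P$ on $\sigma(A_1,\dots,A_t)$. Under $\mathbb Q$, the walk $S_t=\log M_t$ has steps $s_+$ and $-s_-$ with probabilities $q$ and $1-q$.

Let $J_t=\bar S_t-\bar S_{t-1}\in[0,s_+]$. Since $\bar S_t=S_t$ whenever $J_t>0$, we have $e^{\bar S_t}-e^{\bar S_{t-1}}=M_t(1-e^{-J_t})$. By (A.1) with $\mu=1$, and by concavity,

$$\Delta(t+1)=\mathbb E_{\mathbb Q}(1-e^{-J_t})\ge\frac{1-e^{-s_+}}{s_+}\,\mathbb E_{\mathbb Q}J_t .$$

Average this over $1\le t\le j$ and let $j\to\infty$. The strong law and bounded convergence give $\mathbb E_{\mathbb Q}\bar S_j/j\to qs_+-(1-q)s_-$, a positive Kullback–Leibler divergence. As $1-e^{-s_+}=a/q$, we obtain

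$$\theta\ge a\,(1-f(p)),\qquad f(p)=\frac{(1-q)s_-}{q\,s_+}. \tag{A.9}$$

If $p+q=1$, then $s_+=s_-$ and $J_t\in\{0,s_+\}$, so (A.9) is an equality.

*Step 3: optimization.* Fix $a$ and let $q=p+a$. The inequality $\log(y/x)\ge2(y-x)/(x+y)$ for $y>x>0$ gives $s_+\ge2a/(p+q)$ and $s_-\ge2a/(2-p-q)$. Therefore

$$\begin{aligned}(\log f)'(p)&=-\frac1{1-q}-\frac1q+\frac{a}{(1-p)(1-q)s_-}+\frac{a}{pq\,s_+}\\&\le-\frac1{1-q}-\frac1q+\frac12\Big(\frac1{1-p}+\frac1{1-q}+\frac1p+\frac1q\Big)\\&=\frac12\Big(\frac1{p(1-p)}-\frac1{q(1-q)}\Big).\end{aligned}$$

This is nonpositive when $p+q\ge1$, because $p(1-p)-q(1-q)=a(p+q-1)$. Hence $f(p)\le f((1-a)/2)=(1-a)/(1+a)$. By (A.9), $\theta\ge2a^2/(1+a)$, with equality when $p+q=1$.

*Step 4: all values occur.* For $a=1$, take $A=0$. For $a<1$, consider $A_{p,p+a}$ with $p\in[(1-a)/2,\,1-a]$. By (A.7), (A.8) and the bound $\chi_t\le\rho^t$, its value of $\theta$ is continuous in $p$. It equals $2a^2/(1+a)$ at the left endpoint and $a$ at the right endpoint. Lemma 2.1 realizes each of these laws by a Markov chain. $\square$

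**Proof of Theorem 2.3.** *Proof of (a).* Jensen's inequality gives $\chi_2\le\mathbb E\min(1,\mu A)\le\chi$. Thus (A.3) yields both $\delta(2)\le\chi(1-\chi)/2$ and $\delta(d)\le\rho^d/d$.

Let $W=A_2\cdots A_{d-1}$, with $W=1$ if $d=2$. Keeping only the constraints at times $1$, $d-1$ and $d$ in (2.1), we get

$$\delta(d)\le\mathbb P\big(A_1\max(1,W)\le V<A_1WA_d\big). \tag{A.10}$$

For $d=2$ this is an equality, which reads

$$\delta(2)=\mathbb E\min\{(1-A_1)^+,\,A_1(A_2-1)^+\}. \tag{A.11}$$

Given $(A_1,W,A_d)$, the event in (A.10) has probability at most $(1-A_1)^+$, and also at most $A_1W(A_d-1)^+$. Now $W$ is independent of $(A_1,A_d)$ and $\mathbb EW\le1$. Given only $(A_1,A_d)$, the probability is therefore at most $\min\{(1-A_1)^+,A_1(A_d-1)^+\}$. By (A.11), $\delta(d)\le\delta(2)$.

*Proof of (b).* Fix $\gamma\in(\chi,1)$. We claim that, for all small $\varepsilon$, every law in the supremum satisfies $\mathbb EA^s\le\gamma$ for some $s\in(0,1)$.

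If not, there is a sequence of laws with $\delta(1)=\chi$, $\delta(2)\to0$ and $\mathbb EA^s>\gamma$ for all $s\in(0,1)$. Their means are at most one, so a subsequence converges weakly, and each $A^s$ is uniformly integrable. The integrand in (A.11) is bounded and continuous. The limit law therefore satisfies

$$\mathbb E\min(1,A)=\chi,\qquad \mathbb P(0<A<1)\,\mathbb P(A>1)=0,\qquad \mathbb EA^s\ge\gamma\ \text{ for all }s\in(0,1).$$

If $\mathbb P(A>1)=0$, then $\mathbb EA^s\to\mathbb EA=\chi$ as $s\uparrow1$. If $\mathbb P(0<A<1)=0$, then $\mathbb EA^s\to\mathbb P(A>0)=\chi$ as $s\downarrow0$. Both contradict $\gamma>\chi$, which proves the claim.

By part (a) and (A.3), for small $\varepsilon$,

$$\mathcal B(\chi,\varepsilon)\le\sum_{d\ge2}\min(\varepsilon,\gamma^d)\le\varepsilon\Big(\frac{\log(1/\varepsilon)}{\log(1/\gamma)}+\frac1{1-\gamma}\Big).$$

Letting $\varepsilon\downarrow0$ and then $\gamma\downarrow\chi$ gives the upper bound in (2.3).

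For the lower bound, take $A_{p,q}$ with $p=\varepsilon/a$ and $q=p+a$. Its smaller value $c=(1-q)/(1-p)$ tends to $\chi$. By (A.11), $\delta(2)\le p(1-p)(1-c)=\varepsilon$.

Suppose that $d\ge2$ and $c^{d-1}q/p\ge1$. If $V\ge c$ and the chain takes $d-1$ downward steps followed by one upward step, then the event in (2.1) occurs. Hence $\delta(d)\ge\varepsilon(1-p)^{d-2}$. The number of such $d$ is

$$K=\Big\lfloor\frac{\log(q/p)}{\log(1/c)}\Big\rfloor\sim\frac{\log(1/\varepsilon)}{\log(1/\chi)} .$$

Thus $\mathcal B(\chi,\varepsilon)\ge\varepsilon K(1-p)^K$, and $(1-p)^K\to1$.

*Proof of (c).* Interchanging $X_0$ and $X_1$ in (A.4) gives $\mathbb E\min(w,A)=\mathbb E\min(1,wA)$. Taking right derivatives,

$$H(w):=\mathbb P(A>w)=\mathbb E[A\mathbb 1\{wA<1\}],\qquad w>0. \tag{A.12}$$

Condition on $W=b>0$ in (A.10), and substitute $v=A_1w$ in the integral over the value $v$ of $V$. By (A.12) and Cauchy–Schwarz, the conditional probability is

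$$\int_{\max(1,b)}^\infty H(w)H(w/b)\,dw\le\sqrt b\int_1^\infty H(w)^2\,dw .$$

For $b=0$ it is zero. The case $b=1$ identifies the last integral as $\delta(2)$. Hence $\delta(d)\le\delta(2)\,\mathbb E\sqrt W\le\rho^{d-2}\delta(2)$.

Finally, (A.12) at $w=1$ shows that $\mathbb P(A>1)=0$ if and only if $\mathbb P(0<A<1)=0$. The last statement follows from Theorem 2.1. $\square$

**Proof of Theorem 2.4.** The recursion follows by comparing coefficients in (A.2). Letting $z\uparrow1$ gives $1/\theta=\sum_mh_m$, where $\theta>0$ by Theorem 2.2.

Since $M_t\to0$, $N(\infty)$ is finite almost surely, and (A.1) gives $\mathbb P(N(\infty)=m)=\theta h_m$. On $\{N_n>m\}$, exactly one exceedance in the block is followed by exactly $m$ others in the block. Therefore

$$\mathbb P(N_n>m)=\frac un\sum_{j=0}^{r_n-1}\mathbb P\Big(\sum_{t=1}^j\mathbb 1\{U_t>u_n\}=m\ \Big|\ U_0>u_n\Big).$$

Fix $j_0$. Each term with $j\ge j_0$ differs from the term with $j=j_0$ by at most $\mathbb P(U^{\max}_{j_0,r_n}>u_n\mid U_0>u_n)$. Letting $n\to\infty$ and then $j_0\to\infty$, A1 and A2 give $\mathbb P(N_n>m)=(r_nu/n)(\theta h_m+o(1))$. Dividing by the case $m=0$ proves (2.4). $\square$

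For the last two proofs, let $b=\lceil\log n\rceil^4$ and $e_n=(n/k)(1-U_{n-k,n})$. Suppose that $W_t\in[0,b]$ is a function of $(U_t,\dots,U_{t+b-1})$, the same for all $t$. Bound the covariances by $\mathbb EW_0^2$ up to lag $2b$, and by B1 beyond it. This gives

$$\operatorname{Var}\Big(\sum_{t=1}^nW_t\Big)\le5nb^2\,\mathbb EW_0+o(1). \tag{A.13}$$

**Proof of Corollary 2.1.** For fixed $d$ and $x>0$, put $\ell_{d,n}(x)=k^{-1}\sum_{t=1}^n\mathbb 1\{U^{\max}_{t,t+d-1}>1-kx/n\}$. Splitting according to the last exceedance in the window shows that its mean tends to $x\sum_{s\le d}\Delta(s)$. Its variance tends to zero by (A.13). By monotonicity in $x$, the convergence in probability is locally uniform.

The case $d=1$ gives $e_n\xrightarrow{p}1$. Hence

$$\hat\Delta_n(d)=\ell_{d,n}(e_n)-\ell_{d-1,n}(e_n)+O(1/k)\xrightarrow{p}\Delta(d).$$

The result follows because $\max\{\delta(3),\delta(4)\}>0$ by Theorem 2.1. $\square$

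**Proof of Theorem 2.5.** *Step 1: truncation.* Let $I_{t,m}(y)=\mathbb 1\{R_t(y)>m\}$. With $j=\lfloor\sqrt m\rfloor$, inspecting $j+1$ observations spaced $j$ apart gives $\mathbb EI_{0,m}(y)\le y^j+j\beta(j)$. Thus $\sum_{m\ge b}\mathbb EI_{0,m}(y)$ vanishes faster than any power of $n$, uniformly in $y\le1/2$.

Define the nondecreasing functions

$$G_n(x)=\frac1k\sum_{t=1}^n\sum_{m<b}I_{t,m}(kx/n),\qquad F_n(x)=\frac1k\sum_{t=1}^nI_{t,0}(kx/n).$$

With probability tending to one, we have $e_n\le2$, $U_n\le1-2k/n$, and $R_t(2k/n)\le b$ for all $t\le n$. On this event, $1/\tilde\theta_n=G_n(e_n)$. By B3, $\mathbb EG_n(x)=x/\theta+o(k^{-1/2})$ uniformly in $x\le2$.

*Step 2: the deterministic threshold.* Write $I_{t,m}=I_{t,m}(k/n)$ and $Y_{t,n}=\sum_{m<b}I_{t,m}-I_{t,0}/\theta$. By A1, each $(n/k)\mathbb E(I_{0,m}I_{t,m'})$ converges to $\mathbb P(R_0>m,R_t>m')$. By B2, it is at most

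$$C\lambda^{\max(m,\,t+m')}+C(k/n)^\eta .$$

The first term is summable over $(m,t,m')$. The second contributes $O(b^3(k/n)^\eta)=o(1)$ when summed over $m,m'<b$ and $t\le2b$. Products of means contribute $o(1)$ over the same range, and covariances at lags beyond $2b$ are negligible by B1. Consequently,

$$\frac{n}{kr}\operatorname{Var}\Big(\sum_{t=1}^rY_{t,n}\Big)\to\tau^2\qquad\text{whenever }r\to\infty,\ r\le n .$$

The same argument gives $\operatorname{Var}F_n(1)=O(1/k)$.

Split the sample into alternating blocks of lengths $b^2$ and $2b$. Within either family, the block sums can be replaced by independent copies at a total variation cost of at most $n\beta(b)\to0$ (Eberlein, 1984, Lemma 2). The short blocks then have total variance $O(k/b)$. Every block sum, including an incomplete last one, is $O(b^3)=o(\sqrt k)$, so Lindeberg's condition holds for the long blocks. Hence

$$\sqrt k\,\big(G_n(1)-F_n(1)/\theta\big)\xrightarrow{d}\mathcal N(0,\tau^2). \tag{A.14}$$

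*Step 3: the random threshold.* Fix $s\in\mathbb R$ and let $x=1+s/\sqrt k$. The mean of $\sqrt k(G_n(x)-G_n(1))$ tends to $s/\theta$. Its summands all have the same sign, so (A.13) bounds its variance by $O(b^2/\sqrt k)=o(1)$. Likewise, $\sqrt k(F_n(x)-F_n(1))\xrightarrow{p}s$. By monotonicity, both limits hold uniformly for $s$ in compact sets.

We have $F_n(x)\le1$ for $x\le e_n$ and $F_n(x)>1$ for $x>e_n$. It follows that

$$\sqrt k(e_n-1)=-\sqrt k(F_n(1)-1)+o_{\mathbb P}(1)=O_{\mathbb P}(1).$$

Therefore

$$\sqrt k\,\big(G_n(e_n)-1/\theta\big)=\sqrt k\,\big(G_n(1)-F_n(1)/\theta\big)+o_{\mathbb P}(1).$$

The limit law of $\tilde\theta_n$ follows from (A.14) and the delta method.

*Step 4: the variance under $D^{(2)}(u_n)$.* In this case, the recursion in Theorem 2.4 gives $h_m=(1-\theta)^m$. Thus $R_0$ is geometric with mean $\nu=1/\theta$, and $R_t=(R_0-t)^+$ because the positive values of $\{M_t\}$ are monotone. Hence $\sum_{t\ge0}Y_t=R_0(R_0+1)/2-\nu R_0$, and

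$$\tau^2=\operatorname{Cov}\big(R_0,\,R_0(R_0+1)\big)-(2\nu+1)\operatorname{Var}R_0=4\nu^2(\nu-1)-(2\nu+1)\nu(\nu-1).$$

This equals $\nu(\nu-1)(2\nu-1)$, so $\theta^4\tau^2=\theta(1-\theta)(2-\theta)$. $\square$
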